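# Reversible Additive Noise Models on the Integers: A Classification without Support Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise models can tell cause from effect only if the joint distribution does not admit such a model in both directions. For integer-valued variables, Peters, Janzing and Schölkopf characterized the reversible models when one of the two variables has finite support. We remove this assumption. We prove that their characterization holds for every cause distribution and every function if and only if the noise avoids one explicit class: the laws whose likelihood ratio with one of their overlapping shifts takes exactly two values. Geometric and discrete Laplace noise belong to this class. We then classify all reversible models on the integers, including those with such noise. The method also yields results for cyclic variables and for graphs with more than two nodes.

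## 1 Introduction

When experiments are not available, causal relations have to be inferred from an observed distribution. Conditional independences (Pearl, 2000; Spirtes et al., 2000) do not separate $X\to Y$ from $Y\to X$. Additive noise models
$$Y=f(X)+N,\qquad N\perp\!\!\!\perp X,$$
often do, because they rarely hold in both directions. For real-valued variables this was shown by Shimizu et al. (2006) for linear $f$ and by Hoyer et al. (2009) for nonlinear $f$. Zhang and Hyvärinen (2009) listed the smooth exceptions and deduced a sufficient condition for identifiability that involves only the noise.

The discrete theory is due to Peters, Janzing and Schölkopf (2009), cited below as PJS. Their Theorem 1 concerns integer-valued variables of which at least one has finite support. It says that a model is reversible exactly if it has what we call block form. Their Theorem 2 treats two cases with infinite supports. The block form persists if the support of $N$ is a finite interval and $f$ has only finitely many infinite level sets. If $N$ has support $\mathbb Z$, they obtain a constraint on the law of $X$, but no characterization.

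For cyclic variables, Suzuki et al. (2014) characterized reversibility when $f$ is injective and the common modulus is a prime power. Recent results for unbounded counts concern other model classes, such as thinning models (Gao et al., 2026) and semiparametric generalized linear models (Song et al., 2026). To our knowledge, the two theorems of PJS have remained the strongest results for additive noise on $\mathbb Z$.

Here we allow arbitrary $X$, $N$ and $f$. Theorem 1 determines exactly the noise laws for which every reversible model has block form. It follows that "$X$ or $Y$ has finite support" can be replaced by "one of $X$, $Y$, $N$ has all exponential moments". It also follows that Poisson noise, for instance, identifies the direction for every cause distribution and every non-constant function. Theorem 3 describes all reversible models, whatever the noise.

The proof in PJS starts from the corners of the support, which need not exist in our setting. We use the modes of the conditional distributions in their place, and summability in place of finiteness.

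Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2 Additive Noise Models for Discrete Variables

### 2.1 Integer Constraint

Let $X$ and $Y$ take values in $\mathbb Z$. An *additive noise model* (ANM) from $X$ to $Y$ is a representation $Y=f(X)+N$ with integer-valued $f$ and $N\perp\!\!\!\perp X$. It is *reversible* if also $X=g(Y)+\tilde N$ with integer-valued $g$ and $\tilde N\perp\!\!\!\perp Y$. Write $p,q,n,\tilde n$ for the mass functions of $X,Y,N,\tilde N$, and $P$ for that of $(X,Y)$. Reversibility then means
$$P(x,y)=p(x)\,n(y-f(x))=q(y)\,\tilde n(x-g(y)).$$
By adding constants to $f$ and $g$, we make $0$ the smallest mode of $n$ and of $\tilde n$.

Put $S=\operatorname{supp}N$, $T=\operatorname{supp}\tilde N$ and $\mathbb N=\{0,1,\dots\}$. Let $c_i$, $i\in I$, be the distinct values of $f$ on $\operatorname{supp}X$, and let $C_i=\{x\in\operatorname{supp}X: f(x)=c_i\}$. A set $A$ is *periodic* if $A+u=A$ for some $u\ne0$.

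### 2.2 Cyclic Constraint

Following PJS, we may replace the range of $X$, of $Y$, or of both by a finite cyclic group. Each noise variable takes values in the group of the variable it perturbs. This setting occurs only in Section 3.2 and Appendix C.

## 3 Identifiability

The three conditions in Theorem 1 of PJS can be stated as follows, where $I$ is now allowed to be infinite.

**Definition 1.** An ANM has *block form* if the sets $c_i+S$ are pairwise disjoint and the conditional laws of $X$ given $X\in C_i$ are shifts of each other.

The next definition singles out the noise laws that admit further reversible models.

**Definition 2.** The noise $N$ is *exceptional* if, for some $u\neq0$, the ratio
$$\frac{n(h+u)}{n(h)}\in[0,\infty],\qquad\text{considered for all $h$ with } n(h)+n(h+u)>0,$$
takes exactly two values, at least one of which lies in $(0,\infty)$.

### 3.1 Integer Constraint

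#### 3.1.1 Non-Identifiable Cases

A model in block form is reversible: given $Y=y\in c_i+S$, the law of $X$ is its law given $X\in C_i$. With infinite supports there are other examples.

**Example 1 (geometric noise).** Let $\Sigma\subset\mathbb N^2$ be nonempty with $\Sigma+\mathbb N^2=\Sigma$. Let $P(x,y)\propto\alpha^x\beta^y1_\Sigma(x,y)$ with $0<\alpha,\beta<1$. In either direction, all conditional laws are shifts of one geometric law. The model is therefore reversible. It has block form only if $\Sigma$ is a quadrant.

**Example 2 (Laplace noise).** Let $f(x)$ be the point of $\{0,\dots,r\}$ nearest to $x$, where $r\geq1$. Let $P(x,y)\propto\alpha^{|x-f(x)|+|y-f(x)|}$ with $0<\alpha<1$. The exponent equals $\min_{0\le c\le r}(|x-c|+|y-c|)$. Hence $P$ is symmetric and the model is reversible, although $X$ and $Y$ are dependent and all supports equal $\mathbb Z$.

**Example 3 (any exceptional noise).** Take $u$ as in Definition 2 and put $\beta(y)=n(y)+n(y+u)$. The two values of the ratio split $\{\beta>0\}$ into sets $A_0,A_1$. For $i,j\in\{0,1\}$, the number $K_{ij}=n(y+iu)/\beta(y)$ is the same for all $y\in A_j$. At most one of these four numbers vanishes, so we can label the sets such that $K_{01},K_{10}>0$. Define
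$$f(x)=-iu,\qquad p(x)\propto\beta(x)/K_{i,1-i}\qquad(x\in A_i).$$
Then $P(x,y)\propto\beta(x)\beta(y)K_{ij}/K_{i,1-i}$ on $A_i\times A_j$. This is symmetric, so the model is reversible. It does not have block form, because $S$ and $S-u$ intersect.

#### 3.1.2 Identifiability Results

**Theorem 1.** *For a noise law $n$ on $\mathbb Z$, the following are equivalent.*

1. *For every law of $X$ and every $f$, the model $Y=f(X)+N$ is reversible if and only if it has block form.*
2. *$N$ is not exceptional.*

*Moreover, if a reversible model does not have block form, then $\tilde N$ is exceptional as well.*

**Corollary 2.**

1. *Suppose that $\mathbf E\,e^{t|Z|}<\infty$ for all $t>0$, for at least one $Z\in\{X,Y,N\}$. Then the model is reversible if and only if it has block form.*
2. *Suppose that $N$ is not exceptional and $S-S=\mathbb Z$. Then the model is reversible if and only if $f$ is constant on $\operatorname{supp}X$.*

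Part 1 contains Theorem 1 of PJS. It also contains the first case of their Theorem 2, without the conditions on the shape of $S$ and on $f$.

Part 2 applies to Poisson, Skellam and discrete Gaussian noise, to negative binomial noise with shape parameter different from one, and to zeta laws. For each of these, the ratio in Definition 2 takes infinitely many values for every $u\neq0$.

#### 3.1.3 All Reversible Models

A *copy* of $n$ is a function $\alpha\,n(\cdot-c)$ with $\alpha>0$ and $c\in\mathbb Z$. Copies are ordered pointwise.

**Definition 3.** Let $0<\theta\le1$. A nonempty set $\Phi$ of copies of $n$ is a *$\theta$-system* if

- $\theta\Phi=\Phi$;
- the ratio of any two members is an integer power of $\theta$ wherever both are positive;
- the pointwise minimum of any two members belongs to $\Phi$.

Let $\varphi\mapsto\varphi^*$ be a bijection from a $\theta$-system $\Phi$ for $n$ onto a $\theta$-system for $\tilde n$. Suppose that $(\theta\varphi)^*=\varphi^*/\theta$, and that $\varphi_1\le\varphi_2$ if and only if $\varphi_1^*\ge\varphi_2^*$. We then call the function
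$$(x,y)\mapsto\sup_{\varphi\in\Phi}\varphi^*(x)\,\varphi(y)$$
a *$\theta$-staircase* for $(n,\tilde n)$.

A law has *Laplace type* if it is the law of $R+uG-vG'$, where $u,v$ are positive integers, $R$ has finite support, $G$ and $G'$ are geometric, and $R,G,G'$ are independent.

**Theorem 3.** *An ANM on $\mathbb Z$ with noise law $n$ is reversible if and only if there are a law $\tilde n$ and a number $\theta\in(0,1]$ such that $P$ is a finite or countable sum of $\theta$-staircases for $(n,\tilde n)$ whose supports have pairwise disjoint projections onto both axes.*

*The representation can be chosen such that one of the following holds.*

- *(a) $\theta=1$, and all systems are totally ordered.*
- *(b) $\theta<1$, the supports of $X,Y,N$ are periodic, and all systems are totally ordered.*
- *(c) $\theta<1$, the supports of $X,Y,N$ are periodic, and both $n$ and $\tilde n$ have Laplace type.*

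Block form corresponds to systems with a single member. In a general system of case (a), each smaller copy arises from a larger one by deleting part of its support, as in Example 1. This is the only case that can occur if one of $X,Y,N$ is bounded on one side, so it covers all count data.

In case (b), a system consists of a finite chain $\varphi_0\ge\dots\ge\varphi_r=\theta\varphi_0$ and its multiples by powers of $\theta$. Example 2 illustrates case (c). Cases (b) and (c) also supply the characterization that is missing from the second case of Theorem 2 of PJS.

### 3.2 Cyclic and Mixed Constraints

On a cyclic group, ties between probabilities create additional reversible models. Example 2 of PJS, with a uniform cause and an affine bijection, is one of them. In the absence of ties our argument carries over, for all moduli and all functions.

**Theorem 4.** *Let each of $X$ and $Y$ take values in $\mathbb Z$ or in a finite cyclic group. Assume that the positive values of $p$ are pairwise distinct, and that $N$ has a unique mode and is not exceptional. Then the model is reversible if and only if it has block form.*

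Non-uniformity alone is not sufficient. On $\mathbb Z/3\mathbb Z$, the symmetric table
$$P=\frac1{28}\begin{pmatrix}8&4&2\\4&2&1\\2&1&4\end{pmatrix}$$
is an ANM with $n=(4,2,1)/7$, $f=(0,0,2)$ and $p=q=(2,1,1)/4$. So the conjecture stated as Theorem 3 in the preprint of PJS fails already for three states. Other reversible models with non-uniform cause and noise are known, for example modulo 6 (Suzuki et al., 2014).

### 3.3 More than Two Variables

Corollary 2 places no condition on the cause, so it remains applicable after conditioning. We can therefore use the reduction from graphs to pairs introduced by Peters et al. (2011, 2014).

Let $X_v=f_v(X_{\mathrm{pa}(v)})+N_v$, $v=1,\dots,r$, be an ANM on a directed acyclic graph $\mathcal G$. The nodes are numbered in causal order, all variables are integer-valued, and the noise variables are independent. Call an arrow $v\to w$ *effective* if $f_w$ takes different values at two support points of $(X_1,\dots,X_{w-1})$ that differ only in coordinate $v$.

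**Corollary 5.** *Suppose that every arrow is effective, no $N_v$ is exceptional, and $\operatorname{supp}N_v-\operatorname{supp}N_v=\mathbb Z$ for all $v$. Then every directed acyclic graph that carries an ANM for the same distribution contains $\mathcal G$. Thus $\mathcal G$ is identifiable as the unique minimal such graph.*

## 4 Conclusions and Future Work

We classified the reversible additive noise models on the integers. Apart from block form, reversibility requires noise with a two-valued likelihood ratio, and every such noise does produce further reversible models.

Our cyclic result is partial, since it does not cover tied probabilities or exceptional noise. Our results also concern population distributions only. It would be useful to know how the sample size needed to find the direction grows as the noise approaches the exceptional class.

## Appendix

### A Proof of Theorem 1 and Corollary 2

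Section 3.1.1 shows that block form implies reversibility, and Example 3 shows that statement 1 of the theorem implies statement 2. It remains to prove that a reversible model has block form unless both $N$ and $\tilde N$ are exceptional. Fix a reversible model.

To break ties, we work in the lexicographically ordered group $\mathbb A=\mathbb R\times\mathbb Z\times\mathbb Z$. We identify $\mathbb R$ with $\mathbb R\times\{0\}\times\{0\}$. Put
$$E(x,y)=(-\log P(x,y),\,y,\,x),\qquad D(h)=\Big(\log\frac{n(0)}{n(h)},\,h,\,0\Big),\qquad \tilde D(h)=\Big(\log\frac{\tilde n(0)}{\tilde n(h)},\,0,\,h\Big),$$
with the value $\infty$ where the probability vanishes. These functions have two properties.

- **(P1)** $D$ and $\tilde D$ vanish at $0$ and are positive elsewhere, because $0$ is the smallest mode.
- **(P2)** Each of $E,D,\tilde D$ lies below a given element of $\mathbb A$ at only finitely many arguments, by summability.

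For $x\in\operatorname{supp}X$ and $y\in\operatorname{supp}Y$, the two models give
$$E(x,y)=E(x,f(x))+D(y-f(x))=E(g(y),y)+\tilde D(x-g(y)).\tag{1}$$
The word "dually" refers to exchanging the roles of the two models.

**Lemma 6.** *Let $d_i=g(c_i)$ and $B_i=\{y\in\operatorname{supp}Y:g(y)=d_i\}$. Then $d_i\in C_i$, and the sets $B_i$ partition $\operatorname{supp}Y$. For all $i,j\in I$, $y\in B_i$ and $x\in C_i$,*
$$D(y-c_j)=D(y-c_i)+D(c_i-c_j),\qquad \tilde D(x-d_j)=\tilde D(x-d_i)+\tilde D(d_i-d_j).\tag{2}$$

These identities have the form that defines gated subsets of metric spaces (Dress and Scharlau, 1987), although $D$ need not define a metric.

**Proof.** Let $F=f(\operatorname{supp}X)$ and $\Gamma=g(\operatorname{supp}Y)$. Since $n(0),\tilde n(0)>0$, we have $F\subset\operatorname{supp}Y$ and $\Gamma\subset\operatorname{supp}X$. If $g(y)=g(y')$, then by (1) there is a $\kappa\in\mathbb A$ with
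$$D(y-c)=\kappa+D(y'-c)\qquad\text{for all }c\in F.\tag{3}$$
If moreover $y,y'\in F$, the choices $c=y'$ and $c=y$ give $D(y-y')+D(y'-y)=0$. Hence $y=y'$ by (P1). So $g$ is injective on $F$, and dually $f$ is injective on $\Gamma$. Thus $\pi=f\circ g:F\to F$ is injective.

If $\pi c\ne c$, then (1) and (P1) give
$$E(g(\pi c),\pi c)\le E(g(c),\pi c)<E(g(c),c).$$
Suppose that such points $c$ exist. By (P2), we can choose one that minimizes $E(g(c),c)$. Then $\pi c$ must be a fixed point, so $\pi(\pi c)=\pi c$. This contradicts injectivity.

Hence $\pi$ is the identity, that is, $d_i\in C_i$. As $f$ is injective on $\Gamma$, it follows that $\Gamma=\{d_i:i\in I\}$. So the $B_i$ partition $\operatorname{supp}Y$.

For $y\in B_i$, apply (3) with $y'=c_i$. The choice $c=c_i$ shows $\kappa=D(y-c_i)$, which proves the first identity in (2). The second is dual. $\square$

Put $e_{ij}=E(d_i,c_j)$ and $e_i=e_{ii}$. The $e_i$ are finite and pairwise distinct. By (1),
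$$e_{ij}=e_i+D(c_j-c_i)=e_j+\tilde D(d_i-d_j).\tag{4}$$
Write $i\to j$ if $e_{ij}<\infty$. By (2),
$$c_i+S=\bigcup_{j:\,i\to j}B_j.\tag{5}$$
For $i\to j\to k$, define the *defect*
$$\begin{aligned}\delta(i,j,k)&=D(c_j-c_i)+D(c_k-c_j)-D(c_k-c_i)\\&=\tilde D(d_i-d_j)+\tilde D(d_j-d_k)-\tilde D(d_i-d_k).\end{aligned}$$
The two expressions agree by (4). The integer coordinates cancel, so the defect lies in $\mathbb R\cup\{-\infty\}$. Let
$$\Lambda=\{\delta(i,j,i): i\to j\to i,\ i\ne j\}.$$
By (P1) and (P2), $\Lambda$ consists of positive real numbers and has finitely many elements below any bound.

**Lemma 7.** *Every defect belongs to $\Lambda\cup\{0\}$. In particular, defects are finite, so the relation $\to$ is transitive.*

**Proof.** Fix a value $\delta$ that occurs as a defect. Call $i\to j\to k$ a *$\delta$-triple* if it has this defect. We show that $\delta$-triples can be continued in both directions.

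*Forward step.* Let $(i,j,k)$ be a $\delta$-triple and put $y=c_j+c_k-c_i$. Since $y-c_k\in S$, we have $y\in B_l$ for some $l$. By (2),
$$D(c_j-c_i)=D(y-c_l)+D(c_l-c_k),\qquad D(c_k-c_i)=D(y-c_l)+D(c_l-c_j).$$
Hence $(j,k,l)$ is a $\delta$-triple, and
$$e_{kl}-e_k\le e_{ij}-e_i.\tag{6}$$

*Backward step.* Let $(j,k,l)$ be a $\delta$-triple and put $x=d_j+d_k-d_l$. Since $x-d_j\in T$, we have $x\in C_{i'}$ for some $i'$. By (2),
$$\tilde D(d_k-d_l)=\tilde D(x-d_{i'})+\tilde D(d_{i'}-d_j),\qquad \tilde D(d_j-d_l)=\tilde D(x-d_{i'})+\tilde D(d_{i'}-d_k).$$
Hence $(i',j,k)$ is a $\delta$-triple, and
$$e_{i'j}-e_j\le e_{kl}-e_l.\tag{7}$$

So a pair begins a $\delta$-triple if and only if it ends one. Among these pairs choose $(j,k)$ with minimal $e_j+e_k$. Then choose a $\delta$-triple $(i,j,k)$ with minimal $e_{ij}$. Both minima exist by (P2).

Apply the forward step and then the backward step. Adding (6) and (7) gives
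$$e_i+e_l\le e_j+e_k+(e_{ij}-e_{i'j})\le e_j+e_k.$$
Comparing the minimal pair $(j,k)$ with $(i,j)$ and with $(k,l)$ gives $e_i\ge e_k$ and $e_l\ge e_j$. Therefore $e_i=e_k$, so $i=k$ and $\delta=\delta(k,j,k)\in\Lambda\cup\{0\}$. $\square$

**Proof of Theorem 1.** Suppose first that $i\to j$ holds only for $i=j$. By (5), the sets $c_i+S=B_i$ are disjoint. The law of $X$ given $X\in C_i$ is then its law given $Y=c_i$, which is a shift of $\tilde n$. So the model has block form.

Otherwise, let $i\to j$ with $i\ne j$, and put $u=c_j-c_i$. For $h\in S$, let $k$ be the index with $c_j+h\in B_k$. Then $j\to k$, and (2) gives
$$D(h+u)=D(h)+D(u)-\delta(i,j,k).\tag{8}$$

*Case 1: $\Lambda=\emptyset$.* All defects vanish by Lemma 7. So $n(h+u)/n(h)$ equals the positive constant $n(u)/n(0)$ on $S$. Outside $S$ its only possible value is $\infty$. This value occurs at $h=-u$, because $j\not\to i$. Hence $N$ is exceptional.

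*Case 2: $\Lambda\ne\emptyset$.* Call an element of $\Lambda$ an *atom* if it is not a sum of two elements of $\Lambda$. The minimum of $\Lambda$ is an atom. Let $\lambda'$ be any atom, and choose $i,j$ with $\delta(i,j,i)=\lambda'$.

Applying (8) to $(i,j)$ and to $(j,i)$ gives $S+u=S$. Whenever $j\to k$, we also have $i\to k$, and
$$\delta(i,j,k)+\delta(j,i,k)=\lambda'.$$
By Lemma 7, this forces $\delta(i,j,k)\in\{0,\lambda'\}$. Both values occur in (8), at $h=0$ and at $h=-u$. Therefore
$$\log\frac{n(h+u)}{n(h)}\text{ takes exactly two values on $S$, at distance }\lambda'.\tag{9}$$
Hence $N$ is exceptional.

In both cases the dual argument shows that $\tilde N$ is exceptional. $\square$

**Proof of Corollary 2.** Suppose that a reversible model does not have block form. Then $N$ is exceptional. Replacing $u$ by $-u$ inverts the two ratios, so we may assume that neither is $0$. There is then an $\varepsilon>0$ with $n(h+u)\ge\varepsilon\, n(h)$ for all $h$.

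This inequality passes to $q$, which is a mixture of shifts of $n$. In the same way, $p$ inherits such an inequality from $\tilde n$. Iterating shows that $\mathbf E\,e^{t|Z|}=\infty$ for large $t$, for each $Z\in\{X,Y,N\}$. This proves part 1.

If $S-S=\mathbb Z$, any two shifts of $S$ intersect, so block form means $|I|=1$. This proves part 2. $\square$

### B Proof of Theorem 3

**$\Leftarrow$:** Consider one staircase, and fix an $x$ such that $\varphi_0^*(x)=\tau>0$ for some $\varphi_0\in\Phi$. The set $\{\varphi^*:\varphi^*(x)=\tau\}$ is closed under pointwise minima. Its members have total masses of the form $\tau/\tilde n(h)$, so some member $\varphi_1^*$ has least mass. By closure under minima, $\varphi_1^*$ is the least member of the set.

Now let $\varphi\in\Phi$ satisfy $\varphi^*(x)>0$. Multiplying $\varphi$ by a power of $\theta$ does not change $\varphi^*(x)\varphi(y)$, so we may assume $\varphi^*(x)=\tau$. Then $\varphi^*\ge\varphi_1^*$, and hence $\varphi\le\varphi_1$. The section of the staircase at $x$ is therefore $\tau\varphi_1$, which is a copy of $n$.

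Dually, every nonzero section at a point $y$ is a copy of $\tilde n$. Both properties pass to a sum of staircases with disjoint projections. So the model is reversible.

**$\Rightarrow$:** We keep the notation of Appendix A. The plan is to order the copies of $n$ located at the points $c_i$, and to show that each connected part of this order is a lattice.

**Step 1: All defects are multiples of one number.** If $\Lambda=\emptyset$, put $\lambda=0$. Otherwise put $\lambda=\min\Lambda$. In that case $S$ and $T$ are periodic by Case 2 above, and hence so are the supports of $X$ and $Y$.

Assume $\lambda>0$. Let $\nu=\log n$ on $S$. For a period $u$ of $S$, write $\Delta_u\nu(h)=\nu(h+u)-\nu(h)$. By (9), there is a period $u_0\neq0$ such that $\Delta_{u_0}\nu$ takes two values at distance $\lambda$. We claim the following for all nonzero periods $u,v$.

- **(F1)** $\Delta_u\Delta_v\nu$ is not constant.
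- **(F2)** If the values of $\Delta_v\nu$ lie in a two-point set of diameter $\lambda'$, then $\lambda'=\lambda$.

For (F1), put $w=u_0uv$. The operator $\Delta_w$ is, up to sign, a sum of translates of $\Delta_u$. The same holds with $\Delta_v$ or $\Delta_{u_0}$ in place of $\Delta_u$. If (F1) failed, the sequence $(\nu(rw))_{r\in\mathbb Z}$ would thus have constant second differences and bounded first differences. It would be affine, which contradicts summability.

If (F2) failed, $\Delta_{u_0}\Delta_v\nu$ would take values in $\{0,\pm\lambda\}\cap\{0,\pm\lambda'\}=\{0\}$. This contradicts (F1).

By (9) and (F2), $\lambda$ is the only atom. Every element of $\Lambda$ is a sum of atoms. So all defects lie in $\lambda\mathbb N$, and this holds also when $\lambda=0$. Put $\theta=e^{-\lambda}$.

**Step 2: A partial order.** Define the following subsets of $\mathbb A$:
$$\hat S=D(S)+\lambda\mathbb N,\qquad \hat T=\tilde D(T)+\lambda\mathbb N,\qquad \hat I=\{(\sigma,c_i,0):\sigma\in\mathbb R,\ i\in I\}.$$
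The sets $\hat S$ and $\hat T$ have least element $0$ and finitely many elements below any bound. We say that $a=(\sigma,c_i,0)$ *lies over* $i$. For such an $a$, put $e(a)=e_i$ and $a^*=e_i-a=(\sigma^*,0,d_i)$. Define
$$a\preceq b\quad:\Longleftrightarrow\quad b-a\in\hat S\quad\Longleftrightarrow\quad a^*-b^*\in\hat T.$$
The second equivalence follows from (4). The relation is transitive because all defects lie in $\lambda\mathbb N$. It is therefore a partial order with finite intervals. Passing to the dual replaces $a$ by $a^*$ and reverses this order.

For $w=(\eta,y,0)$ with $y\in B_i$, put $\gamma(w)=w-D(y-c_i)\in\hat I$. This defines $\gamma$ on all of $\hat I+\hat S$. By (2),
$$w\in a+\hat S\quad\Longleftrightarrow\quad a\preceq\gamma(w).\tag{10}$$
In particular, $a\preceq b$ if and only if $b+\hat S\subset a+\hat S$.

Let $L(a,b)$ be the set of maximal common lower bounds of $a$ and $b$. Let $U(a,b)$ be the set of their minimal common upper bounds. Since intervals are finite, every common upper bound lies above an element of $U(a,b)$, and dually for lower bounds. So (10) gives
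$$(a+\hat S)\cap(b+\hat S)=U(a,b)+\hat S.\tag{11}$$

**Step 3: Reflecting bounds.** We claim that there are injections $\psi:L(a,b)\to U(a,b)$ and $\tilde\psi:U(a,b)\to L(a,b)$ such that, in the order of $\mathbb A$,
$$s+\psi(s)\le a+b,\qquad z^*+\tilde\psi(z)^*\le a^*+b^*.\tag{12}$$

Let $s\in L(a,b)$. The point $a+b-s$ belongs to the left side of (11). So we can choose $\psi(s)\in U(a,b)$ with $a+b-s-\psi(s)\in\hat S$, which gives the first inequality.

Suppose that $\psi(s)=\psi(t)=z$. Put $w=a+b-z$ and $m=\gamma(w)$. By (10), $s,t\preceq m$ and $w-m\in\hat S$. Since $b\preceq z$, we have $\hat S+(z-b)\subset\hat S$, and hence
$$a-m=(w-m)+(z-b)\in\hat S.$$
Thus $m\preceq a$, and likewise $m\preceq b$. Maximality gives $s=m=t$, so $\psi$ is injective. The construction of $\tilde\psi$ is dual.

It follows that $|L(a,b)|=|U(a,b)|$. Having a common upper bound is therefore an equivalence relation on $\hat I$. Indeed, if $a,b\preceq z$ and $b,b'\preceq z'$, then $z$ and $z'$ have a common lower bound, and so they have a common upper bound. Each equivalence class $K$ satisfies $K+\lambda=K$.

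For $a=(\sigma,c_i,0)$, define the copies
$$\varphi_a(y)=e^{-\sigma}\frac{n(y-c_i)}{n(0)},\qquad \varphi_a^*(x)=e^{-\sigma^*}\frac{\tilde n(x-d_i)}{\tilde n(0)}.$$
A point $(\eta,y,0)$ lies in $a+\hat S$ exactly if $e^{-\eta}=\theta^r\varphi_a(y)$ for some $r\in\mathbb N$.

Two elements of a class $K$ over the same index differ by a multiple of $\lambda$, because they have a common upper bound. Applying $\gamma$ shows that any two points of $K+\hat S$ with the same second coordinate also differ by a multiple of $\lambda$. This has two consequences for $a,b\in K$.

- The ratio $\varphi_a/\varphi_b$ is a power of $\theta$ wherever both functions are positive.
- Inclusions, intersections and unions of the sets $a+\hat S$ correspond to inequalities, minima and maxima of the functions $\varphi_a$.

The dual statements hold for the $\varphi_a^*$. In particular, within a class,
$$a\preceq b\quad\Longleftrightarrow\quad\varphi_a\ge\varphi_b\quad\Longleftrightarrow\quad\varphi_a^*\le\varphi_b^*.\tag{13}$$

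**Step 4: Each class is a lattice.** Call a pair $(a,b)$ *bad* if $|L(a,b)|\ge2$. We show that there are no bad pairs.

Any two distinct elements of $L(a,b)$ form a bad pair. Otherwise they would have a least upper bound, which would lie below $a$ and $b$ and contradict their maximality. Dually, any two distinct elements of $U(a,b)$ form a bad pair.

Suppose that bad pairs exist. By (P2), choose one with minimal $\epsilon=e(a)+e(b)$. Let $\mu=\min(|L(a,b)|,3)$. Let $L_0$ consist of the $\mu$ elements $s\in L(a,b)$ with smallest $s^*$; they exist because $s^*\in a^*+\hat T$. Put $U_0=\psi(L_0)$. By (12) and the choice of $L_0$,
$$\sum_{s\in L_0}s+\sum_{z\in U_0}z\le\mu(a+b),\qquad \sum_{s\in L_0}s^*+\sum_{z\in U_0}z^*\le\sum_{z\in U_0}\big(\tilde\psi(z)^*+z^*\big)\le\mu(a^*+b^*).$$
Adding these gives
$$\sum_{s\in L_0}e(s)+\sum_{z\in U_0}e(z)\le\mu\epsilon.$$
On the other hand, each pair in $L_0$ and each pair in $U_0$ is bad, so its $e$-values sum to at least $\epsilon$. Summing over these pairs gives the reverse inequality. Hence equality holds in all the inequalities used.

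If $\mu=3$, the three elements of $L_0$ have the same $e$-value. They then lie over the same index and are comparable, which is impossible. So $L(a,b)=\{s,t\}$, and the equalities give
$$e(s)+e(t)=\epsilon,\qquad U(a,b)=\{s+\rho,\ t+\rho\},\qquad\text{where }\rho=a+b-s-t.\tag{14}$$
The second coordinate of the first equation shows that $\rho$ is real. Since $s\prec a\prec s+\rho$, it is a positive multiple of $\lambda$. In particular, $\lambda>0$.

The pair $(s,t)$ is also a minimal bad pair. By the same argument, $U(s,t)$ has exactly two elements, and they form a minimal bad pair. Each of $a,b$ lies above one of them. They do not lie above the same one, by the maximality of $s$ and $t$. Hence $s$ and $t$ are maximal common lower bounds of these two elements as well. Replacing $(a,b)$ by them, we may assume that $U(s,t)=\{a,b\}$, in addition to (14).

Now (11) gives
$$\min(\varphi_s,\varphi_t)=\max(\varphi_a,\varphi_b),\qquad \min(\varphi_a,\varphi_b)=e^{-\rho}\max(\varphi_s,\varphi_t).\tag{15}$$
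A periodic set contains no proper shift of itself, so these four copies have the same support. Let $u$ and $v$ be the second coordinates of $a-s$ and $b-s$. Both are periods of $S$, and $t-s$ has second coordinate $u+v$.

By (15), $\varphi_a\varphi_b=e^{-\rho}\varphi_s\varphi_t$. This says that $\Delta_u\Delta_v\nu$ is constant. By (F1), one of $u,v$ vanishes, say $u=0$. Then $v\ne0$, because $s$ and $t$ are incomparable. Also $a=s+\alpha$ and $b=t+\beta$, where $\alpha,\beta$ are positive multiples of $\lambda$. The first equation of (15) becomes
$$\min(\varphi_s,\varphi_t)=\max(e^{-\alpha}\varphi_s,\,e^{-\beta}\varphi_t).$$
It forces $\log(\varphi_s/\varphi_t)\in\{\alpha,-\beta\}$ on the common support. So the values of $\Delta_v\nu$ lie in a two-point set of diameter $\alpha+\beta\ge2\lambda$. This contradicts (F2).

**Step 5: The staircases.** Let $K$ be a class. By Step 4 and (11), the set $\{\varphi_a:a\in K\}$ is closed under minima. By Step 3 it is therefore a $\theta$-system. Dually, so is $\{\varphi_a^*:a\in K\}$. We have $\varphi_{a+\lambda}=\theta\varphi_a$ and $\varphi^*_{a+\lambda}=\varphi_a^*/\theta$. Together with (13), this shows that
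$$P_K(x,y)=\sup_{b\in K}\varphi_b^*(x)\varphi_b(y)$$
is a $\theta$-staircase. Let $I_K$ be the set of indices over which the elements of $K$ lie.

Let $x\in C_i$. By (1), $E(x,y)=e_i+\tilde D(x-d_i)+D(y-c_i)$. Hence $P(x,y)=\varphi_a^*(x)\varphi_a(y)$ for every $a$ over $i$.

Suppose that $b\in K$ lies over $j$ and $\varphi_b^*(x)>0$. Then $i\to j$ by (2). The element $a=b-D(c_j-c_i)$ lies over $i$ and satisfies $a\preceq b$, so $i\in I_K$. By (2) and (4), $\varphi_a^*(x)=\varphi_b^*(x)$. Hence (13) gives $\varphi_b^*(x)\varphi_b(y)\le P(x,y)$.

Therefore $P_K(x,\cdot)=P(x,\cdot)$ if $i\in I_K$, and $P_K(x,\cdot)=0$ otherwise. By (5), the support of $P_K$ has the projections $\bigcup_{i\in I_K}C_i$ and $\bigcup_{i\in I_K}B_i$.

Translation by a real number preserves $\preceq$, so any two of the sets $I_K$ are equal or disjoint. Choosing one class for each of these sets gives the required representation of $P$.

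**Step 6: The three cases.** If all classes are totally ordered, then (a) or (b) holds by Step 1.

Otherwise, let $a,b$ be incomparable elements of one class, with least upper bound $z$. Put $\hat u=z-a$ and $\hat v=z-b$, and let $u,v$ be their second coordinates. These are not both zero, since $a$ and $b$ lie over different indices. Translations by $\hat u$ and $\hat v$ map $\hat S$ into itself. As $\hat S$ has finitely many elements below any bound, the first coordinates of $\hat u$ and $\hat v$ are positive. By (11),
$$(\hat S+\hat u)\cap(\hat S+\hat v)=\hat S+\hat u+\hat v.$$
The set $\hat R=\hat S\setminus\big((\hat S+\hat u)\cup(\hat S+\hat v)\big)$ therefore has the indicator function
$$1_{\hat S}-1_{\hat S+\hat u}-1_{\hat S+\hat v}+1_{\hat S+\hat u+\hat v}.$$
Sum the translates of this function by $r\hat u+r'\hat v$ over $r,r'\in\mathbb N$. At each point the sum has finitely many nonzero terms, and it telescopes to $1_{\hat S}$. So every element of $\hat S$ has a unique representation
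$$w+r\hat u+r'\hat v,\qquad w\in\hat R,\quad r,r'\in\mathbb N.\tag{16}$$

Uniqueness implies that $\hat u,\hat v$ are linearly independent over $\mathbb Z$. It also implies that each coset of $H=\mathbb Z\hat u+\mathbb Z\hat v$ contains at most one point of $\hat R$.

The nonzero real number $v\hat u-u\hat v\in H$ is a difference of two elements of $\mathbb N\hat u+\mathbb N\hat v\subset\hat S$. These have the same second coordinate, so their difference is a multiple of $\lambda$. Hence $\lambda>0$.

Say $u\ne0$. Since $\hat S+\hat u\subset\hat S$, the set $\hat S$ meets at most $|u|$ cosets of $\mathbb Z\hat u+\mathbb Z\lambda$. As $H$ contains $\hat u$ and a nonzero multiple of $\lambda$, the set $\hat S$ meets only finitely many cosets of $H$. So $\hat R$ is finite.

Give each $(\eta,h,0)\in\hat S$ a probability proportional to $e^{-\eta}$. The coordinate $h$ then has law $n$. In (16), the variables $w,r,r'$ are independent, and $r,r'$ are geometric. Since $S$ is periodic, $u$ and $v$ have opposite signs. Thus $n$ has Laplace type, and dually so does $\tilde n$. This is case (c). $\square$

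### C Proof of Theorem 4

Block form implies reversibility as before. Conversely, suppose that the model is reversible. Both $p$ and $n$ have a unique mode, so $P$ has a unique mode, and hence so does $\tilde n$. Move the modes of $n$ and $\tilde n$ to $0$, and drop the two integer coordinates from $E,D,\tilde D$. Then (P1), (P2) and (1) still hold, and Lemma 6 follows as before.

The numbers $e_i=-\log(p(d_i)n(0))$ are pairwise distinct by assumption. The proofs of Lemma 7 and Theorem 1 use only these facts and the laws of an abelian group. They show that the model has block form or that $N$ is exceptional. $\square$

### D Proof of Corollary 5

Any two shifts of the support of a noise variable intersect. Hence two support points that witness the effectiveness of $v\to w$ can be extended, one coordinate at a time, to support points of $(X_1,\dots,X_r)$ that still differ only in coordinate $v$.

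Let $\mathcal G'$ carry a second ANM, and let $v$ be a sink of $\mathcal G'$. The conditional laws of $X_v$ given all other variables are then shifts of one law.

Suppose that $v$ has children in $\mathcal G$, and let $w$ be the last of them. Given $(X_j)_{j\le w,\,j\ne v}$, the variable $X_v$ is independent of $(X_j)_{j>w}$. So its conditional laws given $(X_j)_{j\le w,\,j\ne v}$ are also shifts of one law. Condition on the values of $(X_j)_{j<w,\,j\ne v}$ shared by the two witnesses for $v\to w$. Then $(X_v,X_w)$ follows a reversible ANM with noise $N_w$ and a non-constant function. This contradicts part 2 of Corollary 2.

Hence $v$ is a sink of $\mathcal G$. If $j\to v$ is an arrow of $\mathcal G$, its extended witnesses show that the law of $X_v$ given all other variables changes when only $x_j$ changes. So $j\to v$ is an arrow of $\mathcal G'$. Deleting $v$ preserves both models and all assumptions, and the claim follows by induction on $r$. $\square$
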